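\documentclass{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Reliability Can Require Self-Doubt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Belot13a} showed that Bayesian forecasters are certain of success at a task at which they typically fail. But so does every deterministic forecaster fail at that task. Here it is shown that Bayesian self-confidence can stand in the way of success at an easy task. We construct a family of stationary ergodic binary processes and ask for the long-run frequency of ones. For every prior on the family that expects its own error to vanish, and so for every countably additive prior, the posterior is almost surely inconsistent at topologically typical members. Yet there are finitely additive priors, with arbitrarily little self-doubt, whose posteriors are almost surely consistent at every member. Once a certain countable set of ergodic processes is added to the family, no finitely additive prior has this property.
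\end{abstract}

\maketitle

\section{Introduction}

Suppose that Nature settles each day whether it will snow by running a stationary ergodic process, chosen from a known family $\Theta$. An inquirer watches the weather and wants to learn the long-run frequency of snow. One way to proceed is to report the frequency observed so far. By the ergodic theorem these reports converge to the truth almost surely, whichever process Nature has chosen. A Bayesian proceeds differently: she puts a prior on $\Theta$ and conditionalizes. We ask whether she can do as well.

\emph{Notation.} The process $\theta\in\Theta$ has law $P_\theta$, and $P_\theta(w)$ is the probability that the data begin with the binary word $w$. The long-run frequency of snow is $f(\theta)=P_\theta(1)$. We write $X^n$ for the first $n$ bits of data, and $b|k$ for the first $k$ terms of any other sequence $b$. A \emph{prior} is a finitely additive probability $\Pi$ on the Borel subsets of $\Theta$.

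Consider the posterior probabilities
\[
\Pi\bigl(\{\theta' : |f(\theta')-f(\theta)|<\varepsilon\} \bigm| X^n\bigr),\qquad n=1,2,\ldots
\]
We call $\Pi$ \emph{consistent} at $\theta$ if for every $\varepsilon>0$ they tend to one, $P_\theta$-almost surely. We say that $\Pi$ \emph{fails} at $\theta$ if for some $\varepsilon>0$ their lower limit is zero, $P_\theta$-almost surely. An agent whose prior fails keeps returning to near certainty that the frequency is not close to what it is.

An agent also has views about her own prospects. The squared error that she expects her best estimate to have on day $n$ is
\[
V_n=\sum_{w\in\{0,1\}^n}\ \min_{x\in[0,1]}\int (f(\theta)-x)^2P_\theta(w)\,\Pi(d\theta).
\]
This is nonincreasing in $n$. We call its limit the \emph{doubt} of $\Pi$. Countably additive priors have doubt zero. This is one instance of the self-confidence expressed by the theorems of \citet{Doob} and \citet{Dawid}.

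\citet{Belot13a,Belot13b} asked whether rationality can demand such confidence, given that the agent may know that she typically fails. A Bayesian can reply that in the known examples her confidence costs her nothing. In the calibration problem, every deterministic forecaster typically fails. In the estimation problem of \citet{Freedman63,Freedman65}, typical priors typically fail, but tail-free priors, which are just as confident, succeed everywhere. It is known that giving up countable additivity \emph{permits} an agent to doubt that she will succeed (\citealp{JuhlKelly,Elga}; see also \citealp{Nielsen,Khan}). The question remains whether doubt is ever \emph{required} of an agent who is to succeed.

There was reason to expect that it is not. The counterexamples of \citet{DF} and \citet{Ritov} tell against particular priors or classes of priors. For a broad class of problems about the data sequence itself, \citet{Juhl} showed that some prior solves any problem that is solvable at all, although this breaks down for computable agents \citep{OSW}. \citet{Ryabko10} showed that if any method predicts every process in a family, in total variation or in average log loss, then so does a countably additive prior on the family. His negative results concern truths outside the family \citep{Ryabko16} and worst-case regret \citep{Ryabko18}. The latter, like ours, turns on the vanishing tails of countably additive priors.

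We construct a family $\Theta$ of stationary ergodic binary processes, Polish in the weak topology, with three properties.
\begin{enumerate}
\item Every prior on $\Theta$ with doubt zero fails at typical $\theta$. In particular, every countably additive prior does (Proposition \ref{p1}).
\item For each $\eta>0$ there is a prior on $\Theta$, with doubt at most $\eta$, that is consistent at every $\theta$ (Proposition \ref{p2}).
\item Countably many stationary ergodic processes can be added to $\Theta$ so that no prior on the enlarged family, even a merely finitely additive one, is consistent at every member (Proposition \ref{p3}).
\end{enumerate}
So there is an easy problem that a Bayesian can solve only by doubting herself, and another that she cannot solve at all. The negative results concern almost sure convergence, and priors carried by the family in question. They do not assert that convergence in probability breaks down.

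\section{Priors and the Banach--Mazur Game}

Bounded Borel functions can be integrated against a finitely additive measure, since they are uniform limits of simple functions. For bounded $h\geq0$, write $h\Pi$ for the measure $A\mapsto\int_Ah\,d\Pi$. The posterior given $w$ is the measure $P_\theta(w)\Pi(d\theta)$, normalized. If this measure vanishes, we count all posterior probabilities as zero. For the family constructed below, this almost surely never happens to a prior that gives positive weight to every nonempty open set.

Let $\bar X_n$ be the observed frequency of snow. Since $x=\bar X_n$ is one of the estimates available,
\begin{equation}\label{doubt}
V_n\leq\int E_\theta\bigl(\bar X_n-f(\theta)\bigr)^2\,\Pi(d\theta).
\end{equation}
The integrand tends to zero at each $\theta$. So countably additive priors have doubt zero, by dominated convergence.

A property holds at \emph{typical} $\theta$ if the exceptions form a meagre set, that is, a countable union of nowhere dense sets. Like \citet{Belot13a}, we establish typicality by means of the Banach--Mazur game. Two players alternately choose sets from a fixed basis of nonempty open sets, each set inside the one before. If Player 2 can force the intersection to lie in $A$, then the complement of $A$ is meagre \citep{Oxtoby57}.

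We use two facts from probability theory. The first is Ville's inequality: a nonnegative supermartingale ever exceeds $q$ times its initial value with probability at most $1/q$. The second is due to \citet{ER}: if events $E_r$ satisfy $\sum_r\Pr(E_r)=\infty$ and $\Pr(E_r\cap E_{r'})\leq\Pr(E_r)\Pr(E_{r'})$ for $r\neq r'$, then almost surely infinitely many of them occur.

\section{A Family of Ergodic Processes}

The weather will be organized into nested blocks, each made up mostly of smaller blocks of its own kind. This device goes back to \citet{Oxtoby52}. Each block displays a label throughout, and ends with an announcement. Both are noisy copies of the label of the enclosing block, and at high levels both agree with a hidden sequence of signs. The announcement is preceded by a lull of unknown length, filled with noise. By chance, this noise will sometimes resemble the beginning of an announcement.

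\emph{Hypotheses.} Let $\Theta$ consist of the pairs $\theta=(b,N)$, where $b=(b_1,b_2,\ldots)$ is a sequence of signs $\pm$ and $N=(N_1,N_2,\ldots)$ is a sequence of integers with $N_k\geq10^k$. With the product topology, $\Theta$ is a Polish space. Put
\[
L_k=N_k^2+N_k,\qquad t_k=100^{-k},\qquad \delta_k=4kt_k,\qquad q_k=4^k.
\]

\emph{Letters.} A \emph{letter of level $k$} is a pair $(a,y)$, consisting of a \emph{label} $a\in\{+,-\}^k$ and a \emph{message} $y\in\{+,-\}^{2k}$. There are $q_k$ possible messages. A letter is written in binary as $0^{k-1}110$, followed by its $3k$ signs (with $10$ for $+$ and $00$ for $-$), followed by $1110$. So its length is $e_k=7k+6$.

In a concatenation of letters, runs of exactly two ones open letters and runs of exactly three close them. Hence a letter of level $k\geq2$ can occur there only as one of the letters concatenated. Note also that a letter begins with a 1 if and only if it has level one.

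\emph{Blocks.} A \emph{$k$-copy} of a string of signs is obtained by taking its first $k$ signs and reversing each of them independently with probability $t_k$. Fix $N$. For a label $a$ and a message $z$ of level $k$, a \emph{$k$-block of type $(a,z)$} is the random word
\[
B_1x_1B_2x_2\cdots B_{L_k}x_{L_k},\qquad x_j=(a,y_j).
\]
The first $N_k^2$ messages $y_j$ are independent and uniform; they form the \emph{lull}. The last $N_k$ messages all equal $z$; they form the \emph{announcement}. If $k=1$, the $B_j$ are empty. Otherwise they are $(k-1)$-blocks, independent of one another and of the messages. Each has type $(a',a''a''')$, where $a'$, $a''$, $a'''$ are three fresh independent $(k-1)$-copies of $a$.

All $k$-blocks have the same length $\ell_k=L_k(\ell_{k-1}+e_k)$, where $\ell_0=0$. Given $\theta$, call a $k$-block \emph{faithful} if it has type $(a,aa)$ with $a=b|k$.

Consider a faithful $K$-block, with $K>k$. Since $\ell_j\geq100^je_j$, the fraction of it that is not covered by $k$-blocks is at most $\sum_{j\geq k}e_{j+1}/\ell_j\leq\delta_k$. As $K\to\infty$, the covered fraction decreases to a limit $\sigma_k\geq1-\delta_k$, which depends only on $N$.

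The type of any given one of these $k$-blocks consists of three independent $k$-copies of the label of its parent. Each of the first $k$ signs of that label differs from the corresponding sign of $b$ independently, with a probability $p\leq\sum_{j>k}t_j\leq t_k$ that converges as $K\to\infty$. So the block is unfaithful with probability at most $\delta_k$, and its type has a limiting distribution that depends only on $b|k$. When $k$ is understood, we write $\tau_\theta(a,z)$ for this distribution and put $\tau_\theta(a)=\sum_z\tau_\theta(a,z)$.

\emph{Processes.} Let $F_k(w)$ be the expected number of occurrences of $w$ in a faithful $k$-block, divided by $\ell_k$. It depends only on $b|k$ and $N|k$. A uniformly chosen position in a faithful $K$-block lies in a faithful $k$-block with probability at least $1-2\delta_k$. Therefore
\begin{equation}\label{approx}
|F_K(w)-F_k(w)|\leq2\delta_k+(|w|-1)/\ell_k\qquad(K>k).
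\end{equation}
Define $P_\theta(w)=\lim_KF_K(w)$. This is a stationary law. It is the limit law of the bits read from a uniformly chosen position in a faithful $K$-block. From \eqref{approx} we get
\begin{equation}\label{freq}
|f(\theta)-F_k(1)|\leq2\delta_k.
\end{equation}

To estimate the $P_\theta$-probability of an event that concerns boundedly many days, we may compute in a faithful $K$-block and let $K\to\infty$. In this sense the following holds for each $k\geq2$.

\medskip\noindent
$(\ast)$ With probability at least $1-3\delta_{k-1}$, the first day lies in a $(k-1)$-block whose parent and grandparent are both faithful. Given this, the place of that block in its parent is uniform, as is the place of the parent in the grandparent, and both are independent of the parent's lull.
\medskip

\begin{lem}\label{family}
(i) Each $P_\theta$ is ergodic.

(ii) Let $d_i=1/(5(\ell_{i-1}+e_i))$, a number that depends only on $N|(i-1)$. Suppose that $k\geq i$ and $4\delta_k\leq d_i$. If $N'|k=N|k$ and $b'|i\neq b|i$, then $|f(b,N)-f(b',N')|\geq d_i$.

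(iii) The map $\theta\mapsto P_\theta$ is a homeomorphism onto its image in the weak topology.
\end{lem}

\begin{proof}
(i) Fix $w$, and look at the first $N_k(\ell_{k-1}+e_k)$ days. With probability tending to one as $k\to\infty$, they lie inside a faithful $k$-block. All but a vanishing fraction of them are then covered by $N_k-1$ independent $(k-1)$-blocks, in each of which the expected frequency of $w$ is within $\delta_{k-1}$ of $F_{k-1}(w)$. By Chebyshev's inequality, the frequency of $w$ over these days tends in probability to $P_\theta(w)$. So the almost sure limiting frequency of every word is constant, which is ergodicity.

(ii) Letters of level $k$ occur at the rate $u_k=\sigma_k/(\ell_{k-1}+e_k)$ per day, and $u_{k+1}=u_k/L_k\leq u_k/100$. A letter contains five ones in its markers and one more for each plus sign. Reading signs as $\pm1$ and counting, we find that $f(b,N)=\gamma_0+\sum_{j\geq1}\gamma_jb_j$, where $\gamma_0$ depends only on $N$ and
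\[
\gamma_j=\frac12\sum_{k\geq j}u_k\Bigl(1+\frac{2N_k}{L_k}\Bigr)\prod_{h\geq k}(1-2t_h)\in[u_j/3,\,u_j].
\]
If $b$ and $b'$ first differ in place $j\leq i$, it follows that
\[
|f(b,N)-f(b',N)|\geq2\bigl(u_j/3-u_j/99\bigr)\geq u_i/2\geq2d_i.
\]
By \eqref{freq}, replacing $(b',N)$ by $(b',N')$ changes $f$ by at most $4\delta_k\leq d_i$.

(iii) Continuity follows from \eqref{approx}. Conversely, suppose that $P_{\theta_n}\to P_\theta$. A word consisting of a $k$-block between two letters of level $k+1$ can occur for only one value of $N|k$. So the second coordinates of the $\theta_n$ converge to $N$. The first coordinates range over a compact space, and we have just seen that $b\mapsto f(b,N)$ is injective. So they converge to $b$.
\end{proof}

\emph{Likelihoods.} Fix $k\geq2$ and a possible value $s$ of $N|(k-1)$. Let $\Theta_s$ be the set of hypotheses with $N|(k-1)=s$. Write $q=q_k$, and let $\lambda_\theta=\sigma_k/\ell_k$ be the number of $k$-blocks per day. Thus $\lambda_\theta$ depends only on $N$, and
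\begin{equation}\label{rate}
\lambda_\theta L_k=\sigma_k/(\ell_{k-1}+e_k).
\end{equation}

A \emph{record} with label $a$ and messages $y_1,\ldots,y_m$, where $m\geq2$, is a word $w=B_1x_1\cdots B_mx_m$. Here $x_j=(a,y_j)$ is a letter of level $k$, the words $B_2,\ldots,B_m$ are possible $(k-1)$-blocks for $s$, and $B_1$ is a nonempty final segment of such a block. A record has probability zero outside $\Theta_s$. Under $\theta\in\Theta_s$, each of its occurrences lies inside a single $k$-block with label $a$. Summing over the announcement of that block and over the place at which the record starts, we obtain
\begin{equation}\label{lik}
P_\theta(w)=g(w)\,\lambda_\theta\sum_z\tau_\theta(a,z)H_m(N_k,z),\qquad
H_m(N_k,z)=\sum_{r=m-N_k}^{N_k^2}\Lambda_{m,r}(z).
\end{equation}
The factor $g(w)$ is $q^{-m}$ times the probability that $m$ sub-blocks of a block labelled $a$ match the $B_j$. It is the same for all $\theta\in\Theta_s$. The index $r$ is the number of lull messages left when the record starts, with $r\leq0$ if it starts during the announcement. And $\Lambda_{m,r}(z)$ is the likelihood ratio of the messages against uniform noise. With $r_+=\max(r,0)$,
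\[
\Lambda_{m,r}(z)=\begin{cases}
1&\text{if }r\geq m,\\
q^{\,m-r_+}&\text{if $r<m$, and $y_j=z$ whenever $r_+<j\leq m$,}\\
0&\text{otherwise.}
\end{cases}
\]
Define $H_1$ by the same formula, and put $H_0=L_k$. When the messages are independent and uniform, each $\Lambda_{m,r}(z)$ is a martingale in $m$ with mean one. So $H_m(N_k,z)$ is a nonnegative supermartingale.

\section{Without Doubt, Failure is Typical}

Fix a prior $\Pi$, and keep $k$ and $s$ as above. By \eqref{lik}, the posterior given a record is proportional to
\[
\mu_m=1_{\Theta_s}\,\lambda_\theta\sum_z\tau_\theta(a,z)H_m(N_k,z)\;\Pi.
\]
For $r\geq1$ define
\[
C_r=1_{\Theta_s}\,\lambda_\theta\,(N_k^2-r+1)_+\,\Pi,\qquad
D_r=C_r-C_{r+1}=1_{\Theta_s}\,\lambda_\theta\,1_{\{N_k^2\geq r\}}\,\Pi.
\]
Thus $C_r$ weighs the possibility that at least $r$ lull messages are left, and $D_r$ the possibility that exactly $r$ are. By \eqref{rate}, all these densities are bounded. The $C_r$ decrease, and so converge in total variation, to a finitely additive measure $C_\infty$. We call $C_\infty$ the \emph{reserve} of $\Pi$ at $s$. It is the weight that the agent holds back for a lull longer than any she will have seen.

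A \emph{position} $(a,s)$ of level $k$ is the open set on which $b|k=a$ and $N|(k-1)=s$. Positions form a basis for $\Theta$. Fix $i<k$. Two positions $(a^+,s)$ and $(a^-,s)$ are \emph{twins} if their labels differ only in place $i$, where they have the signs indicated. Call $(a,s)$ \emph{vulnerable} if, when the label is $a$ and the messages $y_1,y_2,\ldots$ are independent and uniform, there are almost surely infinitely many $m$ with
\begin{equation}\label{vuln}
\mu_m(\{b|i=a|i\})\leq4t_k\,\mu_m(\Theta).
\end{equation}

The first step is to show that an agent without a reserve keeps mistaking noise for an announcement that contradicts the label. These mistakes are false alarms, of the kind familiar from Bayesian change-point detection \citep{Shiryaev}.

\begin{lem}\label{alarm}
If the reserve at $s$ is zero, then of any twins $(a^+,s)$ and $(a^-,s)$ at least one is vulnerable.
\end{lem}

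\begin{proof}
Write $t=t_k$, $z^\pm=a^\pm a^\pm$, $\Theta^\pm=\{b_i=\pm\}$ and $c_r=C_r(\Theta)$. Every type has $\tau_\theta$-probability at least $\kappa=t^{3k}$.

The types $(a^+,z^-)$ and $(a^-,z^+)$ differ only in their three copies of the $i$th sign, which are $(+,-,-)$ and $(-,+,+)$ respectively. If $b_i=+$, the first triple has probability at most $t^2+pt\leq2t^2$, and the second at least $(1-p)t(1-t)^2\geq2t/3$. Distinct places are independent. Hence
\begin{equation}\label{ratio}
\tau_\theta(a^\pm,z^\mp)\leq3t\,\tau_\theta(a^\mp,z^\pm)\qquad\text{for }\theta\in\Theta^\pm.
\end{equation}

If $c_r=0$ for some $r$, then $\mu_m=0$ whenever $m>r$ and $y_{m-1}\neq y_m$, and both twins are vulnerable. So suppose that all $c_r$ are positive, and put
\[
h_r=D_r(\Theta)/c_r=1-c_{r+1}/c_r.
\]
Since $c_r\to0$, we have $\sum_rh_r=\infty$. Discard those $r$ with $h_r<r^{-2}$. For the others, let $j_r$ be the least positive integer with $\kappa q^{j_r}h_r\geq1/t$. Then $q^{-j_r}\geq\kappa th_r/q$ and $j_r=O(\log r)$. Discard also the finitely many $r$ with $j_r>\sqrt r$. The sum of the remaining $h_r$ still diverges.

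For a remaining $r$, put $m=r+j_r$, and consider the events
\[
E_r^\pm=\{y_r\neq z^\mp,\ \ y_{r+1}=\cdots=y_m=z^\mp\}.
\]
On $E_r^\pm$, the terms $\Lambda_{m,r'}(z)$ with $r'<r$ vanish, and those with $r\leq r'<m$ vanish unless $z=z^\mp$. For $r\leq r'\leq N_k^2$ the constraint $r'\geq m-N_k$ is automatic, because $m-r'\leq j_r\leq\sqrt{r'}\leq N_k$. So on $E_r^\pm$, with the label $a^\pm$,
\[
\mu_m=\nu_r^\pm+\tau_\theta(a^\pm)\,C_m,\qquad\text{where}\quad
\nu_r^\pm=\tau_\theta(a^\pm,z^\mp)\sum_{r'=r}^{m-1}q^{m-r'}D_{r'}.
\]
The first term dominates: $\nu_r^\pm(\Theta)\geq\kappa q^{j_r}h_rc_r\geq c_m/t$.

Call $r$ positive if $\nu_r^+(\Theta)\geq\nu_r^-(\Theta)$, and negative otherwise. For positive $r$, \eqref{ratio} gives $\nu_r^+(\Theta^+)\leq3t\,\nu_r^-(\Theta^+)\leq3t\,\nu_r^+(\Theta)$. So on $E_r^+$, with the label $a^+$,
\[
\mu_m(\Theta^+)\leq3t\,\nu_r^+(\Theta)+c_m\leq4t\,\mu_m(\Theta),
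\]
and \eqref{vuln} holds. In the same way, for negative $r$, \eqref{vuln} holds on $E_r^-$ with the label $a^-$.

The $h_r$ have infinite sum over the $r$ of at least one sign, say over the positive ones. Then so do the probabilities $\Pr(E_r^+)=(1-1/q)q^{-j_r}$. For $r<r'$, the events $E_r^+$ and $E_{r'}^+$ are incompatible if $r'\leq r+j_r$, and independent otherwise. By the theorem of Erd\H{o}s and R\'enyi, $E_r^+$ almost surely occurs for infinitely many positive $r$.
\end{proof}

A nonzero reserve has a different effect. Whenever $y_{m-1}\neq y_m$, which almost surely happens infinitely often, we have
\begin{equation}\label{quiet}
\mu_m=\tau_\theta(a)\,C_m+q\,\tau_\theta(a,y_m)\,D_{m-1}.
\end{equation}
Along these $m$, therefore, $\mu_m$ converges in total variation to $\tau_\theta(a)\,C_\infty$. The agent falls back on her reserve. The next lemma shows that if she has no doubt, this reserve must be dogmatic.

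\begin{lem}\label{dogma}
Suppose that $\Pi$ has doubt zero, that its reserve at $s$ is not zero, and that $4\delta_{k-1}\leq d_i$. Then of any twins $(a^+,s)$ and $(a^-,s)$ at least one is vulnerable.
\end{lem}

\begin{proof}
Fix a label, and consider the records $w$ with that label and $m$ messages in which $B_1$ is a whole block. They all have length $n=m(\ell_{k-1}+e_k)$, and their factors $g(w)$ sum to one. By \eqref{lik}, $P_\theta(w)\Pi\geq\kappa\,g(w)\,C_\infty$, where again $\kappa=t_k^{3k}$. Hence
\[
V_n\geq\kappa\min_x\int(f-x)^2\,dC_\infty.
\]
Letting $m\to\infty$, we find an $x$ with $\int(f-x)^2\,dC_\infty=0$.

By Lemma \ref{family}(ii), the values that $f$ takes on the two sets $\Theta_s\cap\{b|i=a^\pm|i\}$ are at least $d_i$ apart. So $|f-x|\geq d_i/2$ throughout one of these sets, and $C_\infty$ vanishes on it. For the corresponding twin, along the $m$ to which \eqref{quiet} applies, the left side of \eqref{vuln} tends to zero while the right side has a positive limit.
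\end{proof}

\begin{prop}\label{p1}
Let $\Pi$ be a prior on $\Theta$ with doubt zero, for instance a countably additive one. Then $\Pi$ fails at typical $\theta\in\Theta$.
\end{prop}

\begin{proof}
We describe a strategy for Player 2 in the Banach--Mazur game played with positions. Let Player 1 open with a position of level $k_0$, and put $i=k_0+2$. Inside that position, fix $N|(i-1)$, and with it $d_i$. Then choose a pair of twins there whose level $k>i$ is so large that $4\delta_{k-1}\leq d_i$. For use in Section \ref{last}, let their labels have a minus sign in place $k_0+1$.

If every position inside the plus twin contains a vulnerable position, Player 2 plays the plus twin. If not, there is a position inside it that contains no vulnerable position. By Lemmas \ref{alarm} and \ref{dogma}, every position inside the twin of that position is vulnerable, and Player 2 plays this twin. Either way, every position inside her first move contains vulnerable positions of arbitrarily high level.

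At each later turn, she finds a vulnerable position $(a,s)$ inside the last move, of a level $k$ higher than any used so far. She chooses $N_k$ so large that, for independent uniform messages, \eqref{vuln} holds for some $m\in[2,N_k]$ with probability at least $1-1/k$. This is possible because the measures $\mu_m$ do not depend on her choice. She then plays a position inside $(a,s)$ that fixes this value of $N_k$.

The moves intersect in a single point $\theta$. Let $k$ be one of the levels selected by Player 2. By $(\ast)$, with $P_\theta$-probability at least $1-3\delta_{k-1}-2/N_k$, the data begin with a record that has label $a=b|k$ and $N_k$ messages, all of them from the lull. So with probability at least $1-3\delta_{k-1}-2/N_k-1/k$, there is a day $n\geq\ell_{k-1}$ on which $X^n$ is a record satisfying \eqref{vuln}.

On that day the posterior is carried by $\Theta_s$. By Lemma \ref{family}(ii), every $\theta'\in\Theta_s$ with $|f(\theta')-f(\theta)|<d_i$ has $b'|i=a|i$. Hence
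\[
\Pi\bigl(\{\theta':|f(\theta')-f(\theta)|<d_i\}\bigm| X^n\bigr)\leq4t_k.
\]
The probability that such a day exists tends to one along the selected levels. So almost surely there is one for infinitely many of these levels, and $\Pi$ fails at $\theta$.
\end{proof}

\section{A Little Doubt Suffices}

The remedy is to keep a reserve that is open-minded about $b$, at every $s$ beyond some length.

\begin{prop}\label{p2}
For each $\eta>0$ there is a prior on $\Theta$, with doubt at most $\eta$, that is consistent at every $\theta\in\Theta$.
\end{prop}

\begin{proof}
\emph{The prior.} Let $s$ be a finite initial segment of a possible $N$, and let $M\geq1$ be an integer. Consider the countably additive prior under which the signs $b_j$ are independent and fair, $N$ begins with $s$, and $N_j=M10^j$ thereafter. Let $\Pi_s$ be the limit of these priors as $M\to\infty$ along a free ultrafilter. Choose $K\geq1$ with $2\delta_K\leq\eta$, and put
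\[
\Pi=\sum_{s\,:\,|s|\geq K}\alpha_s\Pi_s,\qquad \alpha_s\ \text{proportional to}\ \prod_{j\leq|s|}2^{-s_j},
\]
where $|s|$ is the length of $s$. For $|s|\geq K$, the proper extensions of $s$ have total weight less than $\alpha_s$, so that $\Pi(\Theta_s)\leq2\alpha_s$. A bounded Borel function can be integrated against $\Pi$ by first averaging over $b$ with $N$ held fixed, since this is true of each approximating prior.

\emph{Its doubt.} For $|s|=k-1$ and a label $a$ of level $k$, let $R_{s,a}$ be the law of an endless lull. That is, we concatenate independent copies of a unit $B_jx_j$ from the lull of a $k$-block labelled $a$, and read from a uniformly chosen position in the first unit. This law is stationary and ergodic. As $N_k\to\infty$, announcements of level $k$ and letters of level above $k$ occupy a vanishing fraction of the days. So for each word $w$,
\begin{equation}\label{lull}
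P_\theta(w)-\sum_a\tau_\theta(a)R_{s,a}(w)\to0\quad\text{as }N_k\to\infty,\text{ uniformly on }\Theta_s.
\end{equation}
The label $b|k$ has weight at least $1-\delta_k$ in this mixture. Its long-run frequency $R_{s,b|k}(1)$ is within $2\delta_{k-1}$ of $F_{k-1}(1)$, and hence within $4\delta_{k-1}$ of $f(\theta)$. Therefore
\[
\limsup_n\int E_\theta\bigl(\bar X_n-f(\theta)\bigr)^2\,d\Pi_s\leq\delta_k+16\delta_{k-1}^2\leq2\delta_K.
\]
Summing over $s$ and using \eqref{doubt}, we see that the doubt of $\Pi$ is at most $\eta$.

\emph{Its consistency.} Fix the true $\theta=(b,N)$, and write $\theta'=(b',N')$ for the variable of integration. Let $k>K$, $s=N|(k-1)$ and $a=b|k$. Let $n_k$ be the day on which the second complete letter of level $k$ ends. We bound the posterior probability that $b'|k\neq a$ on the days from $n_k$ to $n_{k+1}$.

Averaged over $b'$, the total weight $\sum_z\tau_{\theta'}(a,z)$ is $2^{-k}$. The part with $b'|k=a$ and $z=aa$ contributes at least $2^{-k}(1-\delta_k)$. Consequently,
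\begin{equation}\label{small}
\text{the part with $b'|k\neq a$ or $z\neq aa$ contributes at most }2^{-k}\delta_k.
\end{equation}
Now put
\[
Z_m=\int_{\Theta_s}\lambda_{\theta'}\sum_{z\neq aa}\tau_{\theta'}(a,z)H_m(N'_k,z)\,d\Pi.
\]
For independent uniform messages this is a nonnegative supermartingale, since only finite sums need be exchanged with the integral. By \eqref{rate} and \eqref{small},
\begin{equation}\label{start}
Z_0\leq\frac{2\alpha_s2^{-k}\delta_k}{\ell_{k-1}+e_k}.
\end{equation}

Assume that the event in $(\ast)$ occurs, that neither the initial $(k-1)$-block nor its parent is the last sub-block of the block enclosing it, and that $Z_m\leq q_kZ_0$ for as long as the lull of the initial $k$-block lasts. By Ville's inequality, all this has probability at least $1-3\delta_{k-1}-2/L_k-1/q_k$. Once the lull is over we have $y_m=aa$, so that $H_m(N'_k,z)\leq H_0(N'_k,z)$ for $z\neq aa$, and $Z_m\leq Z_0$. Thus $Z_m\leq q_kZ_0$ throughout the block. There are two kinds of day to consider.

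\emph{Days inside the initial $k$-block.} Here the data are $wv$, where $w$ is a record with $m\geq2$ messages and $v$ is an initial segment of the next unit $B_{m+1}x_{m+1}$. If $v$ is not empty, it begins with a 1, which shows that the block continues. The visible part of $B_{m+1}$ contributes a factor common to all $\theta'\in\Theta_s$. Each term of $H_m$ is multiplied by the conditional probability that the block continues and that the next message agrees with what has been seen of it. So the posterior has the same form as $\mu_m$, with $H_m$ replaced by a function $H'(N'_k,z)$ satisfying
\[
\bigl((N'_k)^2-m\bigr)_+/q_k\leq H'(N'_k,z)\leq H_m(N'_k,z).
\]
By \eqref{small}, the terms with $z=aa$ and $b'|k\neq a$ carry a fraction at most $2\delta_k$ of the total weight. The terms with $z\neq aa$ have weight at most $Z_m$. The component $\alpha_s\Pi_s$ alone has weight at least
\[
\frac{\alpha_s2^{-k}}{2q_k(\ell_{k-1}+e_k)},
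\]
by \eqref{rate} and the lower bound on $H'$, because $N'_k\to\infty$ in the definition of $\Pi_s$. Comparing this with \eqref{start}, we find that $b'|k\neq a$ has posterior probability at most $2\delta_k+4q_k^2\delta_k$.

\emph{Later days, up to $n_{k+1}$.} Now the data are $wv$, where the record $w$ runs to the end of the initial $k$-block and $v$ is a nonempty initial segment of a word $xBx'$. Here $B$ is a $k$-block, and $x$ and $x'$ are letters with label $b|(k+1)$. Since $v$ begins with a 0, every hypothesis agrees that $w$ ends a $k$-block, which must have type $(a,aa)$. If any of $B$ is visible, then so is the label of its parent, and given this label the law of $B$ does not involve $b'$.

So on $\Theta_s$ the likelihood is a bounded function of $N'$ times $\psi(\theta')$, the probability that a $k$-block has type $(a,aa)$ and that the letters of its parent that follow it are as $v$ requires. The function of $N'$ is bounded away from zero on the set where $N'|k=N|k$, which has positive prior probability. Always $\psi(\theta')\leq\tau_{\theta'}(a,aa)$. If $b'|(k+1)=b|(k+1)$, then $\psi(\theta')\geq q_{k+1}^{-2}/2$, since with probability at least $1/2$ the block and its parent are faithful and the next two messages belong to the parent's lull. Averaging over $b'$ and using \eqref{small}, we find that $b'|k\neq a$ has posterior probability at most
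\[
\frac{2^{-k}\delta_k}{2^{-k-1}q_{k+1}^{-2}/2}=4q_{k+1}^2\delta_k.
\]

Both bounds tend to zero, since $q_{k+1}^2\delta_k=64k(16/100)^k$. The probabilities of the exceptional events are summable in $k$. So by the Borel--Cantelli lemma it is almost sure that, for all large $k$, we have $n_k<n_{k+1}$ and the bounds hold on every day in between. On those days the posterior is carried by hypotheses with $N'|(k-1)=N|(k-1)$. Those among them with $b'|k=b|k$ satisfy $|f(\theta')-f(\theta)|\leq4\delta_{k-1}$, by \eqref{freq}. Thus $\Pi$ is consistent at $\theta$.
\end{proof}

\section{Doubt Does Not Always Suffice}\label{last}

A reserve does no harm in $\Theta$, because no hypothesis there has an endless lull. We now add a few that do. For each nonempty $s$, let $R_s$ be the endless lull $R_{s,a}$ whose label $a$ consists entirely of plus signs. Let $\Theta^*$ be $\Theta$ together with these countably many stationary ergodic processes.

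\begin{prop}\label{p3}
Every prior on $\Theta^*$ that is consistent at all of the $R_s$ fails at typical $\theta\in\Theta$. So no finitely additive prior on $\Theta^*$ is consistent at every member of $\Theta^*$.
\end{prop}

\begin{proof}
Let $|s|=k-1$. If $s'$ properly extends $s$, then $R_{s'}$ is built from $k$-blocks. We count it as a member of $\Theta_s$, with $N_k=s'_k$ and with every sign of $b$ positive. Its $k$-blocks have a rate $\lambda_\theta$ and a type distribution $\tau_\theta$ of the same form as before, again with $p\leq t_k$. So \eqref{rate}, \eqref{lik}, \eqref{ratio} and \eqref{lull} hold for it. So does \eqref{freq} at level $k-1$, and with it Lemma \ref{family}(ii) as we applied it. Define $\mu_m$ and the reserve at $s$ using this enlarged $\Theta_s$.

The only other new hypothesis that can produce a record $w$ for $s$ is $R_s$ itself. It does so only when the label consists of plus signs, and then with probability $g(w)/(\ell_{k-1}+e_k)$.

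Suppose that the reserve $C_\infty$ at $s$ is not zero. Changing a minus sign in $a$ to a plus strictly increases $R_{s,a}(1)$, and every label has $\tau_\theta(a)\geq t_k^{3k}$. So by \eqref{lull} there are $\varepsilon>0$ and $M$ such that $f(\theta)\leq R_s(1)-\varepsilon$ for all $\theta\in\Theta_s$ with $N_k>M$. These hypotheses carry the whole of $C_\infty$.

Now let $R_s$ generate the data. With positive probability, the first day falls in a $(k-1)$-block. The data then run through records with independent uniform messages, and the posterior is proportional to $\mu_m$ plus a fixed mass at $R_s$. By \eqref{quiet}, the posterior probability that $f\leq R_s(1)-\varepsilon$ almost surely has a positive limit along a subsequence. So the prior is not consistent at $R_s$.

A prior that is consistent at every $R_s$ therefore has reserve zero at every $s$. For labels that contain a minus sign, its posterior is proportional to $\mu_m$, and Lemma \ref{alarm} applies. Player 2 used only such labels in the proof of Proposition \ref{p1}. The same strategy thus shows that the prior fails at typical $\theta\in\Theta$. Such $\theta$ exist, by the Baire category theorem.
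\end{proof}

\section{Rationality, Reliability, and Doubt}

One might have thought that an agent's opinion of her own prospects was a side issue, and that only her performance mattered. In the family $\Theta$ the two are linked. If she expects her error to vanish, then at typical hypotheses she never settles on the truth. If she settles on the truth at every hypothesis, or even at a nonmeagre set of them, then there is a positive amount by which she expects to be in error on every day, however distant. The amount may be as small as she likes, but it may not be zero.

This doubt is of a particular kind. The agent of Proposition \ref{p2} knows that under each hypothesis she will almost surely succeed in the end. What she withholds is confidence that she will have succeeded by any given date. Countable additivity forbids this combination of attitudes. So here is a reason to give it up that appeals only to the aim of finding the truth. Proposition \ref{p3} shows how far that reason goes: there are problems at which the observed frequency does better, in this respect, than every coherent prior.

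A Bayesian has replies. She may be content with convergence in probability. Or she may give credence to processes outside the family, which she knows not to be generating the data. Nothing proved here tells against either course. But she cannot in general confine her credence to the hypotheses that she regards as possible, update by conditionalization, and be as reliable as someone who simply counts the snowy days.

\end{document}
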